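# WHICH LINEAR DYNAMICAL SYSTEMS CAN BE CONTROLLED IN POLYLOGARITHMIC TIME?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine when a linear dynamical system with bounded inputs can be controlled near-optimally using total computation polylogarithmic in the horizon $T$. The system is unknown, its transition matrix is normal, and neither its hidden dimension nor its memory is bounded. The answer depends only on the set $K$ in which the eigenvalues may lie. If $K$ fits inside a polygon inscribed in the unit circle, we find an $\varepsilon$-optimal control with measurements and running time polynomial in $\log T$, $1/\varepsilon$ and the size of the system. For every other semialgebraic $K$, we prove unconditionally that $T^{\Omega(1)}$ measurements and time are necessary. For those sets, approximating the optimal cost is PSPACE-complete even when the system is known. Symmetric systems are the case of a polygon with two vertices.

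## 1 INTRODUCTION

A system with both fast and slow modes must be actuated on its fastest time scale and planned on its slowest. The number of time steps $T$ is then enormous, and one would like the work of designing a control to grow only like a power of $\log T$.

Arora et al. (2018) pursued this goal for unknown linear dynamical systems (LDSs) with a symmetric transition matrix and a hard bound on each input. Their number of rollouts is polynomial in $\log T$ and in a bound on the Euclidean norm of the whole control sequence. That norm is of order $\sqrt T$ for a control that acts throughout the horizon. Their convex program also has $T$ blocks of variables, so the computation is polynomial in $T$ (see their Table 1).

Two questions remain. Can learning and planning together be made polylogarithmic in $T$? If so, what is the true boundary of the class of systems for which this is possible?

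We answer both. The boundary is geometric: the spectrum may approach the unit circle at finitely many points, and it must do so at a positive angle.

### 1.1 OUR RESULTS

The system maps inputs $x_t\in\mathbb R^n$ with $\|x_t\|\le1$ to outputs $y_t\in\mathbb R^m$ and costs $c_t$ by

$$h_{t+1}=Ah_t+Bx_t,\qquad y_t=Ch_t+Dx_t+\eta_t,\qquad c_t=y_t^\top Qy_t+x_t^\top Rx_t. \tag{1}$$

We seek an input sequence minimizing the expected average cost. A fast algorithm cannot list $T$ inputs, so it returns a formula for $x_t$. Let $\rho$ bound the norms of the system's data, including the initial state.

**Theorem 1.1 (Polygon dichotomy; informal).** *Fix a semialgebraic subset $K$ of the closed unit disc, and consider systems whose matrix $A$ is normal with eigenvalues in $K$. An $\varepsilon$-optimal control for every such unknown system can be found in time $\mathrm{poly}(\rho,1/\varepsilon,\log T)$ if and only if $K$ lies in a polygon inscribed in the unit circle.*

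| Result | System | Spectrum | Computation |
|---|---|---|---|
| Interior point (Rao et al., 1998) | known | any | linear in $T$ per iteration |
| Wave-filtering (Arora et al., 2018) | unknown | $[-1,1]$ | $\mathrm{poly}(T)$ |
| Theorem 2.4(a) | unknown | any polygon | $\mathrm{poly}(\rho,1/\varepsilon,\log T)$ |
| Theorem 2.4(b) | unknown | any other $K$ | $T^{\Omega(1)}$ is necessary |
| Theorem 2.4(c) | known | any other $K$ | PSPACE-complete |

Table 1: The cost of computing input-constrained controls.

The algorithm rests on a representation of the control signal. For a polygon with $k$ vertices, some near-optimal control is a low-degree trigonometric polynomial in $k+1$ fixed frequencies. This holds despite the saturation constraint, and although the system can amplify an input error by a factor of $T$.

The lower bounds come from the opposite effect. Saturation mixes a few oscillations into exponentially many, and a near-optimal control must get those right.

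### 1.2 RELATED WORK

**Spectral filtering.** Hazan et al. (2017) introduced wave-filters for predicting symmetric systems. Hazan et al. (2018) and Marsden & Hazan (2025) extended prediction to complex eigenvalues. Brahmbhatt et al. (2025a;b) used spectral filters to speed up each step of online control against classes of linear policies. We compete with every feasible input sequence, and we bound the total computation.

**Constrained linear-quadratic control.** This problem is the basis of model predictive control (Scokaert & Rawlings, 1998). Structured solvers take time linear in the horizon per iteration (Rao et al., 1998). Long horizons are often shortened by holding inputs constant on blocks (Cagienard et al., 2007), or by coarsening the time grid. Shin & Zavala (2020) justify the latter through exponential decay of sensitivity, and note that the decay rate can deteriorate with the horizon. We need no decay, and we know of no earlier polylogarithmic-time guarantee in this setting, even for a known symmetric system.

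**Complexity of planning.** Finite Markov decision processes with a horizon written in binary are EXPTIME-complete (Balaji et al., 2019). Multistage stochastic programs with decision-dependent distributions are PSPACE-hard (Dyer & Stougie, 2006). Global stability of linear predictive control is undecidable (Löfberg, 2026). Our hardness result concerns a deterministic convex problem, with polynomially bounded norms and constant accuracy.

**Techniques.** Our averaging kernel is of Bochner–Fejér type (Besicovitch, 1932). Lemma 3.5 is a discrete version of an inequality of Chen et al. (2016), and follows their method. The lower bounds use the flat spectrum of the Thue–Morse sequence (Gelfond, 1968), the interactive proof for PSPACE (Shamir, 1992; Shen, 1992), and input shaping (Smith, 1957).

## 2 STATEMENT OF MAIN THEOREM

Throughout, $K$ is a nonempty subset of the closed unit disc that is closed under conjugation. Time runs over $0\le t<T$, with $T\ge3$. We write $\|f\|_T^2=\frac1T\sum_{t=0}^{T-1}\|f_t\|^2$.

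**Definition 2.1 ($K$-system).** *A $K$-system is a system (1) in which $A$ is real and normal with eigenvalues in $K$, the initial state $h_0$ is fixed, the $\eta_t\sim\mathcal N(0,\Sigma)$ are independent, and $Q,R\succcurlyeq0$. It has size $\rho\ge2$ if*

$$\|B\|_F,\ \|C\|_F,\ \|D\|_F,\ \|Q\|_{\rm op},\ \|R\|_{\rm op},\ \|h_0\|,\ \operatorname{Tr}\Sigma,\ m,\ n\ \le\ \rho .$$

*The hidden dimension $d$ is arbitrary.*

Put $z_t=CA^th_0$, $G_0=D$, $G_r=CA^{r-1}B$ for $r\ge1$, and $(Gx)_t=\sum_{r=0}^tG_rx_{t-r}$. The expected average cost is $\operatorname{Tr}(Q\Sigma)+J(x)$, where

$$J(x)=\|Q^{1/2}(z+Gx)\|_T^2+\|R^{1/2}x\|_T^2 .$$

A *control* is a sequence with $\|x_t\|\le1$ for all $t$, and $\mathrm{OPT}$ is the least value of $J$ on controls. A control is *$\varepsilon$-optimal* if $J(x)\le\mathrm{OPT}+\varepsilon$. Note that $\|z_t\|,\|G_r\|_{\rm op}\le\rho^2$ and $\mathrm{OPT}\le J(0)\le\rho^5$.

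**Definition 2.2 (Measurements).** *The learner knows $K,T,\rho,Q,R$. In one measurement it submits a program for a control together with a time $t$, and receives $y_t$ from a fresh rollout. Its final answer is also a program for a control. Running time counts the learner's computation, and not the physical duration of rollouts.*

**Definition 2.3 (Polygonal and tangential sets).** *The set $K$ is polygonal, with angles $\theta_1,\dots,\theta_k$ and constant $c\ge1$, if every $\lambda\in K$ satisfies*

$$\min_j|\lambda-e^{i\theta_j}|\le c\,(1-|\lambda|).$$

*It is tangential, with exponent $\gamma\in(0,1]$, if there is a $\theta_*$ such that $\operatorname{dist}(e^{i(\theta_*+s)},K)\le s^{1+\gamma}$ for all small $s>0$.*

Geometrically, the polygonal sets are the subsets of inscribed polygons. The interval $[-1,1]$ has $k=2$ and $c=1$. Every arc of the unit circle is tangential, and so is the disc $|\lambda-\frac12|\le\frac12$.

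**Theorem 2.4 (Polygon dichotomy).**

*(a) Let $K$ be polygonal and $\varepsilon,\delta\in(0,1)$. For every $K$-system of size $\rho$, with probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-optimal control and estimates $\mathrm{OPT}$ within $\varepsilon$. Its number of measurements and its running time are*

$$\big(kc\rho\log T/\varepsilon\big)^{O(k)}\operatorname{polylog}(2/\delta).$$

*(b) Let $K$ be tangential and let $T$ be a large power of two. Suppose an algorithm finds a $1$-optimal control with probability $2/3$ for every $K$-system with $m=n=4$ and size $\log^{O(1)}T$. Then in the worst case it makes $T^{\Omega(\gamma)}$ measurements and writes $T^{\Omega(\gamma)}$ bits.*

*(c) Let $K$ be tangential and semialgebraic over $\mathbb Q$. Given a $K$-system with real algebraic entries, $\rho$ in unary and $T$ in binary, it is PSPACE-complete to distinguish $\mathrm{OPT}\le2$ from $\mathrm{OPT}\ge20$. This holds for $m=n=2$, and for $m=n=1$ when $K$ is the unit circle.*

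*(d) Every semialgebraic $K$ is polygonal or tangential.*

Part (a) needs no spectral gap, no bound on total control energy, and no lower bound on $Q$ or $R$. It does count $\|h_0\|$ in the size, where Arora et al. (2018) assume a bound on the optimal cost. A diagonalizable $A$ is covered after a change of basis, which multiplies $\rho$ by at most its condition number. Part (b) uses a large hidden dimension, and part (c) shows that hardness persists when $d=\operatorname{polylog}T$.

We now fix the notation for the algorithm. For a large absolute constant $C_0$, let

$$\alpha=\frac{\varepsilon}{C_0c\rho^5},\qquad \zeta=\frac{\alpha}{4\rho^2T^2},\qquad b=\Big\lceil\frac{2\pi}{\alpha}\Big\rceil,\qquad w=\frac{\alpha^2}{2b^k},\qquad \theta_0=\frac{\pi}{2T},$$

$$\nu_0=\lceil4w^{-2}\ln(1/\zeta)\rceil,\qquad \nu=\lceil4\alpha^{-2}\ln(1/\zeta)\rceil,\qquad U=4\sqrt{\nu_0}\,(64k\nu)^{k/2}.$$

Let $\Omega$ list the $N=(2\nu_0+1)(2\nu+1)^k$ frequencies $\sum_{j=0}^ka_j\theta_j$, with integers $|a_0|\le\nu_0$ and $|a_1|,\dots,|a_k|\le\nu$. Let $\mathcal P$ be the class of vector-valued functions $\sum_{\omega\in\Omega}v_\omega e^{i\omega t}$ on $\mathbb Z$.

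The *filters* $\phi_1,\dots,\phi_q$, with $q=2nN$, are the functions $\cos\omega t$ and $\sin\omega t$, for $\omega\in\Omega$, times the coordinate vectors of $\mathbb R^n$. Write $f_u=\sum_ju_j\phi_j$.

**Algorithm 1: Control from few time steps**

1. Draw $t_1,\dots,t_S$ independently and uniformly from $\{0,\dots,T-1\}$, with $S$ as in Lemma 3.2.
2. For each $s$ and $j$, average repeated measurements at time $t_s$ to estimate the mean output within $\alpha/(5qU)$. Call the estimate $\hat z_s$ under the zero input and $\hat y_{s,j}$ under input $\phi_j$.
3. Put $\hat y_s(u)=\hat z_s+\sum_ju_j(\hat y_{s,j}-\hat z_s)$. Find an $\alpha$-optimal solution $\hat u$ of the convex program

$$\begin{aligned}\min_{u\in[-2U,2U]^q}\quad&\hat J(u)=\frac1S\sum_s\Big(\|Q^{1/2}\hat y_s(u)\|^2+\|R^{1/2}f_u(t_s)\|^2\Big)\\ \text{subject to}\quad&\|f_u(t_s)\|\le1+\alpha,\quad\|f_u(t_s-T)\|\le2T\zeta\quad\text{for all }s.\end{aligned}\tag{2}$$

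4. Return the control $(1-3\alpha)f_{\hat u}$ and the estimate $\hat J(\hat u)$.

The constraints at negative times make the control start gently. This rules out transients that the sample could miss.

## 3 PROOF OF MAIN THEOREM

We use three lemmas, proved in Subsections 3.1, 3.2 and 3.4.

**Lemma 3.1 (Representing the control).** *If $K$ is polygonal, there is $u^*\in[-U,U]^q$ with $J(f_{u^*})\le\mathrm{OPT}+O(c\rho^5\alpha)$ and*

$$\|f_{u^*}(t)\|\le1+T\zeta,\qquad\|f_{u^*}(t-T)\|\le T\zeta\qquad(0\le t<T).$$

**Lemma 3.2 (Learning from few time steps).** *For some $S=(kc\rho\log T/\varepsilon)^{O(k)}\log(2/\delta)$, with probability at least $1-\delta$, every $u$ feasible for (2) satisfies*

$$\max_{0\le t<T}\|f_u(t)\|\le\frac{1+\alpha}{1-2\alpha},\qquad|\hat J(u)-J(f_u)|\le O(\alpha)\big(J(f_u)+\rho^5\big).$$

**Lemma 3.3 (Many incompatible systems).** *Let $K$ be tangential and $T$ a large power of two. There are $\exp(T^{\Omega(\gamma)})$ $K$-systems such that no control is $1$-optimal for two of them. They have size $\log^{O(1)}T$, $m=n=4$, $\Sigma=I$ and common cost matrices.*

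*Proof of Theorem 2.4.* (a) By Lemma 3.1, the feasible set of (2) contains a cube of half-side $\zeta/q$ around $u^*$. The ellipsoid method therefore finds $\hat u$ in time polynomial in $q$, $S$, $m$ and $\log(U/\zeta)$ (Grötschel et al., 1988). Step 2 needs $O(\rho(qU/\alpha)^2\log(qS/\delta))$ repetitions per estimate, by Gaussian concentration. These quantities are within the stated bound.

The output is a control, because $(1-3\alpha)(1+\alpha)\le1-2\alpha$. Apply Lemma 3.2 to both sides of $\hat J(\hat u)\le\hat J(u^*)+\alpha$. This gives $J(f_{\hat u})\le\mathrm{OPT}+O(c\rho^5\alpha)$. By convexity,

$$\mathrm{OPT}\le J\big((1-3\alpha)f_{\hat u}\big)\le J(f_{\hat u})+3\alpha J(0)\le\mathrm{OPT}+O(c\rho^5\alpha).$$

Lemma 3.2 then also gives $|\hat J(\hat u)-\mathrm{OPT}|=O(c\rho^5\alpha)$. Both errors are below $\varepsilon$ when $C_0$ is large. Finite precision suffices, since moving each input by $\zeta$ changes $\sqrt J$ by $O(\sqrt\rho\,\alpha)$.

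(b) Draw a system uniformly from Lemma 3.3. A correct answer identifies it. By Fano's inequality, the answer and the measurements each carry $T^{\Omega(\gamma)}$ bits of information about it. One measurement is a vector in $\mathbb R^4$ of norm $O(\rho^2T)$ plus standard Gaussian noise. Conditionally on the past, it therefore carries $O(\log T)$ bits.

(c) This is proved in Appendix A.

(d) Let $g(\theta)=\operatorname{dist}(e^{i\theta},K)$. If $g$ has no zero, then $K$ lies in a smaller disc and is polygonal. If $g$ has infinitely many zeros on the circle, then it vanishes on an arc, by semialgebraicity, and $K$ is tangential.

Otherwise let $\theta_1,\dots,\theta_k$ be the zeros. Puiseux expansion gives $g(\theta_j\pm s)\sim as^\beta$ on each side of each zero, with $a>0$ (Basu et al., 2006). Here $\beta\ge1$, since $g$ is Lipschitz. If some $\beta>1$, then $K$ is tangential, after conjugating if necessary. If every $\beta=1$, then $g(\theta)\ge a'\min_j|e^{i\theta}-e^{i\theta_j}|$ for some $a'>0$. Any $\lambda=re^{i\theta}\in K$ has $g(\theta)\le1-r$, so $K$ is polygonal with $c=1+1/a'$. □

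### 3.1 REPRESENTING THE CONTROL

Let $\Delta_r$ delay a sequence by $r$ steps, filling with zeros. We average an optimal control over delays that almost preserve the free response $z$.

**Lemma 3.4.** *If $0\le r\le\alpha^2T$ and $|e^{i\theta_jr}-1|\le2\alpha$ for $1\le j\le k$, then $\|z-\Delta_rz\|_T\le4c\rho^2\alpha$.*

*Proof.* An orthonormal eigenbasis of $A$ gives $z_t=\sum_lv_l\lambda_l^t$, with $\sum_l\|v_l\|\le\|C\|_F\|h_0\|\le\rho^2$. It suffices to prove the bound $4c\alpha$ for one sequence $\lambda^t$.

Write $\lambda=e^{i\theta_j}\mu$ with $|1-\mu|\le c(1-|\mu|)$, and put $a_t=\mu^t\mathbf 1[t\ge0]$. Then $\sum_t|a_t-a_{t-1}|\le1+c$, so $\sum_t|a_t-a_{t-r}|^2\le2r(1+c)\le4c\alpha^2T$. Restoring the factor $e^{i\theta_jt}$ adds at most $2\alpha$ to each difference. □

*Proof of Lemma 3.1.* Let $W=\lfloor wT\rfloor$, and define

$$\mathcal R=\{r\in\mathbb Z:\ |r|\le W,\ |e^{i\theta_jr}-1|\le\alpha\text{ for }1\le j\le k\},$$

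$$\psi(r)=\cos^{2\nu_0}(\theta_0r/2)\prod_{j=1}^k\cos^{2\nu}(\theta_jr/2),\qquad Z=\sum_{r\in\mathcal R}\psi(r)\ge1 .$$

The function $\psi$ is nonnegative and lies in $\mathcal P$. Its coefficients are nonnegative and sum to one.

*The kernel is concentrated on $\mathcal R$.* If $W<|r|\le3T$, then $|\sin(\theta_0r/2)|\ge w/2$. If $|e^{i\theta_jr}-1|>\alpha$, then $|\sin(\theta_jr/2)|>\alpha/2$. The choice of $\nu_0$ and $\nu$ gives

$$\psi(r)\le\zeta\qquad\text{for }|r|\le3T,\ r\notin\mathcal R.\tag{3}$$

*Its mass is large.* Cut the $k$-torus into at most $(64k\nu)^{k/2}$ boxes of side at most $(k\nu)^{-1/2}$. Assign each integer $r\in[0,T/\sqrt{\nu_0}]$ to the box containing $(\theta_1r,\dots,\theta_kr)$. Take the integers in the fullest box and subtract the least of them from each. This gives at least $4T/U$ elements of $\mathcal R$. Since $\cos^{2\nu}(s/2)\ge1-\nu s^2/4$, each has $\psi(r)\ge(1-\pi^2/16)\cdot\frac34\ge\frac14$. Hence $Z\ge T/U$.

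*A delay makes it causal.* Apply the pigeonhole principle to $0,W,\dots,b^kW$. This gives an integer $\Lambda\in[W,b^kW]$ with $|e^{i\theta_j\Lambda}-1|\le\alpha$ for $1\le j\le k$. Every $r\in\mathcal R+\Lambda$ then satisfies the hypotheses of Lemma 3.4.

Let $x^*$ be an optimal control, extended by zero. The mean output under $\Delta_rx^*$ is $\Delta_r(z+Gx^*)+(z-\Delta_rz)$. Delays do not increase $\|\cdot\|_T$, and $\sqrt J$ is convex. So the control

$$\bar x=\frac1Z\sum_{r\in\mathcal R}\psi(r)\,\Delta_{r+\Lambda}x^*$$

satisfies $\sqrt{J(\bar x)}\le\sqrt{\mathrm{OPT}}+4c\rho^{5/2}\alpha$. It vanishes at negative times.

Finally, put $f(t)=Z^{-1}\sum_{s=0}^{T-1}\psi(t-s-\Lambda)x^*_s$. Expanding $\psi$ shows that $f=f_{u^*}$ with $|u_j^*|\le T/Z\le U$. By (3), $\|f(t)-\bar x_t\|\le T\zeta$ for $-T\le t<T$, which gives both pointwise bounds. The mean outputs under $f$ and $\bar x$ differ by at most $T^2\rho^2\zeta\le\alpha$. Thus $\sqrt{J(f)}\le\sqrt{J(\bar x)}+2\sqrt\rho\,\alpha$. Square this and use $\mathrm{OPT}\le\rho^5$. □

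### 3.2 LEARNING FROM FEW TIME STEPS

The frequencies in $\Omega$ may be arbitrarily close together. Even so, a function in $\mathcal P$ cannot be concentrated on a small set of times.

**Lemma 3.5.** *If $f(t)=\sum_\omega v_\omega e^{i\omega t}$ has at most $N$ real frequencies and vector coefficients, then $\max_{0\le t<T}\|f(t)\|^2\le220N^6\|f\|_T^2$.*

*Proof.* The claim is trivial if $T\le8N^3$. Otherwise let $r=1-1/N$ and $p(\xi)=(1-\xi)\sum_{j<N^2}(r\xi)^j$. Then $p(0)=1$ and $p(1)=0$. On the unit circle,

$$|p|\le\frac2{1+r}\big(1+r^{N^2}\big)\le(1+1/N)^2.$$

For an integer $s\ge1$, write $\prod_\omega p(\xi e^{-i\omega s})=\sum_{j=0}^{N^3}P_j\xi^j$. Then $P_0=1$, and $\sum_j|P_j|^2\le e^4$ by Parseval. The polynomial vanishes at every $e^{i\omega s}$, so $\sum_jP_jf(t+js)=0$. Therefore

$$\|f(t)\|^2\le e^4\sum_{j=1}^{N^3}\|f(t+js)\|^2.$$

By reflection, assume $t\le(T-1)/2$. Average over the integers $1\le s\le(T-1)/(2N^3)$, of which there are at least $T/(4N^3)$. For each $j$, the times $t+js$ are distinct and lie in $[0,T)$. This gives the bound with constant $4e^4<220$. □

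*Proof of Lemma 3.2.* Choose an integer $p=(k\log(1/\zeta)/\alpha)^{O(1)}$ such that $H=220(p^{k+1}N)^6$ satisfies $(1-\alpha)^{2p}\le1/(2H)$. Take

$$S=\Theta\big(H\alpha^{-2}(q\log(1/\alpha)+\log(2/\delta))\big).$$

*Constraints.* For $f\in\mathcal P$, the tensor power $f^{\otimes p}$ has at most $p^{k+1}N$ frequencies. Suppose $\max_{0\le t<T}\|f(t)\|=1$. Lemma 3.5 shows that the mean of $\|f(t)\|^{2p}$ is at least $1/H$. So $\|f(t)\|>1-\alpha$ on at least a $1/(2H)$ fraction of times.

The unit sphere of the space $\{f_u\}$, in the maximum norm on $[0,T)$, has an $\alpha$-net of size $(3/\alpha)^q$. With probability $1-\delta/4$, the sample meets the above set of times for every point of the net. Then, for all $u$,

$$\max_s\|f_u(t_s)\|\ge(1-2\alpha)\max_{0\le t<T}\|f_u(t)\|.$$

This proves the first claim. The same argument applies to $f_u(\cdot-T)\in\mathcal P$. It shows that every feasible $u$ has $\|f_u(t)\|\le4T\zeta$ for $-T\le t<0$.

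*Costs.* Define $g_u(t)=\sum_{r=0}^{T-1}G_rf_u(t-r)$, which lies in $\mathcal P$. It differs from $(Gf_u)_t$ only through inputs at negative times. For feasible $u$, the difference is at most $4T^2\rho^2\zeta=\alpha$. Put

$$P_u=(Q^{1/2}g_u,\ R^{1/2}f_u),\qquad\bar z=(Q^{1/2}z,\ 0),\qquad F_u=\bar z+P_u.$$

Let $\|\cdot\|_S$ be the root mean square over the sample. With probability $1-\delta/4$, Step 2 attains its accuracy, and then every $\hat y_s(u)$ has error at most $\alpha$. Hence, for feasible $u$,

$$\Big|\sqrt{J(f_u)}-\|F_u\|_T\Big|\le\sqrt\rho\,\alpha,\qquad\Big|\sqrt{\hat J(u)}-\|F_u\|_S\Big|\le\sqrt\rho\,\alpha.\tag{4}$$

Now consider the linear space of functions $F=(a\bar z+P_u,\ a\rho^{5/2})$, with $a\in\mathbb R$ and $u\in\mathbb R^q$. Let $X=\|a\bar z+P_u\|_T$ and $Y=|a|\rho^{5/2}$. Since $\|\bar z_t\|\le\rho^{5/2}$, Lemma 3.5 applied to $P_u$ gives $\max_t\|F(t)\|\le\sqrt H(X+Y)+2Y$. So $\max_t\|F(t)\|^2\le18H\|F\|_T^2$.

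Take a $\frac14$-net of the unit sphere $\|F\|_T=1$, of size at most $9^{q+1}$. By the Chernoff bound, with probability $1-\delta/4$ we have $|\|F\|_S^2-1|\le\alpha/2$ on the net. The norm of a quadratic form is at most twice its largest absolute value on such a net. Taking $a=1$ gives

$$\big|\|F_u\|_S^2-\|F_u\|_T^2\big|\le\alpha\big(\|F_u\|_T^2+\rho^5\big).$$

Together with (4), this proves the second claim. □

### 3.3 MOVING A SPECTRUM INTO A TANGENTIAL SET

Both lower bounds are built from undamped oscillations. Call a system *$\sigma$-slow* if $A$ is orthogonal with eigenvalue arguments in $[-\sigma,\sigma]$, and $\|B\|_F\le\sigma$, $Q=I$ and $R\in\{0,I\}$.

**Lemma 3.6.** *Let $K$ be tangential, and let $\sigma\ge1/T$ be sufficiently small. For each $\sigma$-slow system of size $\rho$ there is a $K$-system of size $2\rho$, with doubled dimensions and $\Sigma=I$, such that controls of either system map to controls of the other. Each map increases $\sqrt J$ by at most $O(\rho^2(T\sigma)^2\sigma^\gamma)$. The maps depend only on $\theta_*$ and $\sigma$.*

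*Proof.* Put $\omega=\theta_*+2\sigma$. Allow complex signals, and replace $(A,B)$ by $(e^{i\omega}A,e^{i\omega}B)$. The input $e^{i\omega t}x_t$ now produces the original mean output times $e^{i\omega t}$, at the same cost. Conversely, a complex control $x'$ gives the real control $\operatorname{Re}(e^{-i\omega t}x'_t)$, at no greater cost.

The eigenvalue arguments now lie in $\theta_*+[\sigma,3\sigma]$. Keep the eigenvectors, and move each eigenvalue to a point of $K$ within distance $2(3\sigma)^{1+\gamma}$. The $t$-th power of the matrix changes by at most $2t(3\sigma)^{1+\gamma}$. So each mean output changes by at most $\rho(\rho+T\sigma)\cdot2T(3\sigma)^{1+\gamma}$. Identifying $\mathbb C$ with $\mathbb R^2$ gives a real normal matrix with spectrum in $K$. □

We also use two elementary facts. Fourier coefficients are normalized as averages.

**(F1)** The indicator of an interval in $\mathbb Z_p$ has $a$-th Fourier coefficient at most $1/(2|a|)$ in modulus, for $0<|a|\le p/2$. Keeping the terms with $|a|\le H$ leaves root mean square error at most $H^{-1/2}$. The retained coefficients have absolute sum $O(\log H)$.

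**(F2)** A sum $\sum_ja_j\cos(\omega_jt+\varphi_j)$ equals $CA^th$, where $A$ is a direct sum of rotations by the angles $\omega_j$ and $\|C\|_F\|h\|=\sum_j|a_j|$. It can thus be realized as a free response or as an impulse response.

### 3.4 MANY INCOMPATIBLE SYSTEMS

Saturation will force one input to equal the majority of several square waves. A second input must track a hidden filter applied to the first.

*Proof of Lemma 3.3.* Let $L$ be the largest odd integer at most $\frac\gamma{20}\log_2T$. Put $M=2^L$, $T_1=T/2$ and $\Lambda=T_1/M$. Define the $T_1$-periodic signals

$$\xi_j(t)=(-1)^{\lfloor t/(2^{j-1}\Lambda)\rfloor},\qquad o=\sum_{j=1}^L\xi_j,\qquad\mu=\operatorname{sign}(o),\qquad\tau=\prod_{j=1}^L\xi_j .$$

*Step 1: the spectrum of $\mu$ is spread out.* For uniform $t$, the $\xi_j$ are independent signs. Conditioning on $\xi_2,\dots,\xi_L$ gives

$$|\mathbb E\,\mu\tau|=\Pr[\xi_2+\dots+\xi_L=0]\ge(2L)^{-1/2}.$$

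Let $\beta=0.94^{L-1}$. Since $|\sin u\sin2u|\le0.77$, pairing consecutive factors gives

$$|\hat\tau(a)|\le\prod_{j=1}^L|\sin(\pi2^{j-1}a/M)|\le\beta^2 .$$

So the frequencies with $|\hat\mu(a)|>\beta$ contribute at most $\beta^2\sum_a|\hat\mu(a)|^2/\beta=\beta$ to $|\mathbb E\,\mu\tau|$. By (F1), $|\hat\mu(a)|\le M/|a|$, so the frequencies $|a|>M^3$ contribute at most $\sqrt{2/M}$. Also $\hat\mu(0)=0$. By Cauchy–Schwarz, for large $T$,

$$\mathcal A=\{1\le a\le M^3:|\hat\mu(a)|\le\beta\}\quad\text{has weight}\quad\mathcal W=\sum_{a\in\mathcal A}|\hat\mu(a)|^2\ge\frac1{8L}.$$

*Step 2: hidden filters.* For $s\in\{\pm1\}^{\mathcal A}$, let $G^s$ be causal convolution with

$$g^s_r=\frac2{T_1}\sum_{a\in\mathcal A}s_a\cos(2\pi ar/T_1),$$

and put $v^s=G^s\mu$. Summing geometric series gives $\|G^s\|_{\rm op}\le\sup_\omega|\sum_{r<T}g_r^se^{i\omega r}|=O(\log T)$.

Each $v^s_t$ is a linear form in $s$ whose squared coefficients sum to $O(1)$, by Parseval. By Hoeffding's inequality and a union bound, at least half of all $s$ have $\max_t|v_t^s|=O(\log T)$. Keep only these $s$, and let $1\le\Gamma=O(\log T)$ bound both quantities.

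For fixed $s'$ and uniform $s$, Hoeffding's inequality also gives

$$\Pr\Big[\sum_{a:\,s_a\ne s'_a}|\hat\mu(a)|^2\le\mathcal W/4\Big]\le e^{-\mathcal W/(8\beta^2)}.$$

Greedy selection therefore yields $\frac12e^{\mathcal W/(8\beta^2)}=\exp(T^{\Omega(\gamma)})$ kept vectors, any two of which differ on weight more than $\mathcal W/4$.

The sequence $v^s_{t+T_1}-v^s_t$, for $0\le t<T_1$, is the circular convolution of $g^s$ with $\mu$. Its Fourier coefficient at $\pm a$ is $s_a\hat\mu(\pm a)$. For distinct selected vectors, it follows that

$$\|v^s-v^{s'}\|_T^2\ge\mathcal W/2\ge1/(16L).\tag{5}$$

*Step 3: a good control reveals the filter.* Let $\kappa=1/(1000\Gamma^2L^{3/2})$. For a control $\mathbf x=(x,x')$ with values in the unit disc, define

$$J_s(\mathbf x)=\|x-o\|_T^2+\|x'-\kappa G^sx\|_T^2 .$$

Let $\mathbf p^s=(p,p')$ be the pointwise projection of $(o,\kappa v^s)$ onto the disc. Since $1\le|o|\le L$, we have $p'=\kappa v^s/\sqrt{o^2+(\kappa v^s)^2}$. The map $u\mapsto u/\sqrt{o^2+u^2}$ has derivative at least $1/(3L)$ on $[-1,1]$. So (5) gives

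$$\|\mathbf p^s-\mathbf p^{s'}\|_T\ge\kappa/(12L^{3/2}).\tag{6}$$

Half the gradient of $J_s$ at $\mathbf p^s$, in the inner product of $\|\cdot\|_T$, is

$$\big[\mathbf p^s-(o,\kappa v^s)\big]+\Big(-\kappa(G^s)^\top(p'-\kappa G^sp),\ \ \kappa G^s(\mu-p)\Big).$$

By the projection property, the first term has nonnegative inner product with $\mathbf x-\mathbf p^s$. Projection is nonexpansive, so $\|\mathbf p^s-(\mu,0)\|_T\le\kappa\Gamma$. The second term therefore has norm at most $3\kappa^2\Gamma^2$. With $e=\|\mathbf x-\mathbf p^s\|_T$, and using $\kappa\Gamma\le\frac12$, we obtain

$$J_s(\mathbf x)-J_s(\mathbf p^s)\ge e^2/4-6\kappa^2\Gamma^2e .$$

Every $\kappa^4$-optimal control thus lies within $25\kappa^2\Gamma^2$ of $\mathbf p^s$. By (6), these neighborhoods are disjoint.

*Step 4: realization.* Truncate each $\xi_j$ in the target $o$ to $H$ harmonics. By (F2), the resulting cost is that of a $\sigma$-slow system with $\sigma=2\pi M^3/T_1$, $R=0$ and size $\rho=O(L\log H)$. Apply Lemma 3.6.

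Truncation and transfer cost $O(LH^{-1/2}+\rho^2M^9T^{-\gamma})$ in $\sqrt J$, while $\sqrt{J_s}=O(L)$ on all controls. For a suitable $H=\log^{O(1)}T$, every $(\kappa^4/2)$-optimal control of the $K$-system therefore maps to a $\kappa^4$-optimal control for $J_s$. The map does not depend on $s$. Multiplying $Q$ by $2/\kappa^4$ finishes the proof. □

## 4 CONCLUSION

Learning and planning with bounded inputs can both be done in polylogarithmic time when the spectrum lies in an inscribed polygon. Among semialgebraic spectral assumptions on normal systems, no weaker one suffices.

Any $d$ eigenvalues lie on $d$ radii of the disc. Theorem 2.4(a) therefore also covers every known normal system of fixed dimension. We do not know whether the exponent $O(k)$ is optimal, or where the boundary lies for feedback control under process noise.

## A HARDNESS FOR KNOWN SYSTEMS

We prove Theorem 2.4(c). For membership in PSPACE, guess the inputs one at a time and simulate the system with polynomially many bits. Rounding errors in the state accumulate at most linearly, because $\|A\|_{\rm op}\le1$. Savitch's theorem removes the guessing.

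For hardness, we write an interactive proof as a system of linear inequalities. The digits of the time $t$ then serve as the verifier's coins.

### A.1 INTERACTIVE PROOFS AS LINEAR INEQUALITIES

A *staged system* has coins $\xi_1,\dots,\xi_L\in\{0,1\}$, variables $w_j$ with stages $\ell(j)\in\{0,\dots,L\}$, and constraints

$$s_i\sum_{j\in I_i}w_j\le b_i,\qquad s_i=\pm1,\quad|I_i|\le3,$$

where each $b_i$ is $0$, $\pm1$, a coin, or one minus a coin.

Consider a finite probability space with a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_L$, in which $\xi_k$ is $\mathcal F_k$-measurable, uniform, and independent of $\mathcal F_{k-1}$. A *strategy* makes each $w_j$ an $\mathcal F_{\ell(j)}$-measurable real variable. Its *violation* is $\sum_i\mathbb E(s_i\sum_{j\in I_i}w_j-b_i)_+$.

**Lemma A.1.** *A quantified Boolean formula can be converted in polynomial time into a staged system with the following properties. If the formula is true, some strategy has violation zero, with each $w_j\in\{-1,0,1\}$ a function of $\xi_1,\dots,\xi_{\ell(j)}$. If it is false, every strategy has violation at least $1/2$.*

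*Proof.* By adding innermost existential copies of variables, assume the formula is a quantified 3-CNF in which each variable occurs at most three times.

The protocol of Shen (1992) then has polynomially many rounds, say $r$. In each round the prover sends a univariate polynomial of degree at most three. The verifier checks it against a claimed value, using at most one earlier challenge. It then draws a public challenge and takes the polynomial's value there as the new claim. At the end it compares the claim with the product of the arithmetized clauses, evaluated at the latest challenges.

Use a field of characteristic two and size between $6r$ and $12r$. True formulas are accepted with probability one, and false ones with probability at most $1/2$.

If it may reread past coins, the verifier stores only $O(1)$ field elements and counters. Its configurations form an acyclic graph of polynomial size, with one start vertex and one accepting vertex. Let $\ell(u)$ be the number of coins drawn by configuration $u$. Prover moves and draws are edges with label $b_e=1$. Reading coin $k\le\ell(u)$ gives two edges, labeled $\xi_k$ and $1-\xi_k$.

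Give each edge $e=(u,v)$ a variable $f_e$ of stage $\ell(u)$. Require $0\le f_e\le b_e$, and require $f$ to be a unit flow from start to accept. For a true formula, the path of the honest prover satisfies these constraints.

For a false formula, let $V_u\in[0,1]$ be the best acceptance probability from $u$, given the first $\ell(u)$ coins. Let $r_v$ be the error in flow conservation at $v$. Then

$$V_{\rm start}-1+\sum_vV_vr_v=\sum_{e=(u,v)}f_e(V_u-V_v).$$

The quantity $V_u-\mathbb E[V_v\mid\mathcal F_{\ell(u)}]$ lies in $[-1,1]$, and it is nonnegative when $b_e=1$. Taking expectations gives

$$\tfrac12\le1-V_{\rm start}\le\sum_v\mathbb E|r_v|+\sum_e\mathbb E\operatorname{dist}(f_e,[0,b_e]).$$

Finally, split each conservation equation into equations with at most three terms, all with coefficient $+1$. Use negated copies and partial sums of stage $L$ to do so. The original error is a signed sum of the new errors, and the honest values stay in $\{-1,0,1\}$. Write each equation as two inequalities. □

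### A.2 THE SYSTEM

Assign one *flag* to each variable, and $4-|I_i|$ private flags to constraint $i$. Let $F$ be the number of flags. Let $N$ bound the numbers of flags, coins and constraints. For a large constant $C_1$, choose a power of two $P\in[C_1N^9,2C_1N^9]$, and set

$$H=P^8,\qquad\kappa=2^P,\qquad b=\kappa^2,\qquad\alpha=\frac1{4N},\qquad T=\Lambda b^{L+F+1},\qquad T_k=T/b^k.$$

The integer $\Lambda$ is chosen at the end. Call a quantity *negligible* if it is at most $P^{O(1)}\kappa^{-1/2}$.

For uniform $t\in[0,T)$, the digits $d_k=\lfloor t/T_{k+1}\rfloor\bmod b$, for $0\le k\le L+F$, are independent and uniform. Let $\mathcal F_\ell$ be generated by $d_0,\dots,d_\ell$. The coins are $\xi_k=\mathbf 1[d_k\ge b/2]$ for $1\le k\le L$. The flags are $\chi_k=\mathbf 1[d_k<b/P]$ for $k>L$, and we index each variable by its flag.

Let $E_i$ be the product of the four flags associated with constraint $i$, so that $\mathbb EE_i=P^{-4}$. The target signal is

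$$o=\sum_is_iE_i(1-\alpha b_i).$$

For each variable $j$ and each integer $1\le a\le H$, introduce the frequency $\omega=2\pi a/T_j$, with stage $\ell=\ell(j)$. Put $\tau_\ell=\kappa T_{\ell+1}$ and $\lambda=e^{i\pi/\tau_\ell}$. Define

$$(\mathsf R_\omega x)_t=(1-\lambda)\sum_{r=0}^t\lambda^re^{i\omega r}x_{t-r},\qquad\mathcal E(x)=x-o-\sum_\omega2\operatorname{Re}\mathsf R_\omega x .$$

The function $e_\omega=\exp(2\pi iad_j/b)$ differs negligibly from $e^{i\omega t}$. The $e_\omega$ and their conjugates are orthonormal conditionally on $\mathcal F_L$.

Let $\mathcal V_j$ be the space of sums $\sum2\operatorname{Re}(V_\omega e_\omega)$ over the frequencies of variable $j$, with $\mathcal F_{\ell(j)}$-measurable coefficients $V_\omega$. These spaces are orthogonal. Let $\Pi$ be the orthogonal projection onto their sum.

**Lemma A.2.** *If the formula is true, some scalar control has $\|\mathcal E(x)\|_T=O(N^2P^{-5/2})$.*

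*Proof.* Take the strategy of Lemma A.1. Put $\tilde x=o+\alpha\sum_jw_j(\chi_j-1/P)$, and let $x^0$ be $\tilde x$ clipped to $[-1,1]$. There are three cases.

- If every $E_i=0$, there is no clipping.
- If some $E_i=1$ and no fifth flag is raised, constraint $i$ limits the clipping to $1/P$. This case has probability at most $NP^{-4}$.
- The remaining times have probability at most $N^2P^{-5}$, and $|\tilde x|\le3N$ there.

Hence $\|x^0-\tilde x\|_T^2\le10N^4P^{-5}$.

By (F1), $\|(I-\Pi)(\tilde x-o)\|_T\le H^{-1/2}$. Given $\mathcal F_L$ and one further digit, each $E_i$ has conditional mean at most $P^{-3}$. So $\|\Pi o\|_T\le2N^2P^{-3}$. Together these give

$$\|x^0-o-\Pi x^0\|_T=O(N^2P^{-5/2}).\tag{7}$$

The filters $\mathsf R_\omega$ are undamped, so we shape the input to prevent ringing. Let $x=\prod_{\ell=0}^L\frac12(I+\Delta_{\tau_\ell})x^0$, which is a control. We have $\lambda^{\tau_\ell}=-1$ and $e^{i\omega\tau_\ell}=1$. So $\mathsf R_\omega\cdot\frac12(I+\Delta_{\tau_\ell})$ has the finite impulse response

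$$c_re^{i\omega r},\qquad c_r=\tfrac12(1-\lambda)\lambda^r,\qquad0\le r<\tau_\ell .$$

Here $\sum c_r=1$ and $\sum|c_r|\le\pi/2$. In particular, $|\mathsf R_\omega x|\le\pi/2$ at all times.

Call $t$ *regular* if $t\bmod(T_k/2)\ge3\tau_k$ for $0\le k\le L$. All but a $6(L+1)/\kappa$ fraction of times are regular. Let $t$ be regular, and let $t'$ be $t$ minus any sum of distinct $\tau_l$. The $\tau_l$ with $l<k$ are multiples of $T_k$, and the others sum to at most $2\tau_k$. So $t'\ge0$ has the same coins and flags as $t$, and $x_t=x_t^0$.

For the same reason, the window $(t'-\tau_\ell,t']$ contains no negative time, and the first $\ell$ coins are constant on it. On this window, $x^0_se^{-i\omega s}$ has period $T_{\ell+1}$ in $s$. Its mean is $X_\omega=\mathbb E[x^0e^{-i\omega\,\cdot}\mid\mathcal F_\ell](t)$. Within one period, the weights $c_r$ vary by a factor $1+O(1/\kappa)$. Therefore

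$$(\mathsf R_\omega x)_t=X_\omega e^{i\omega t}+O(1/\kappa).$$

It follows that $\mathcal E(x)$ differs negligibly in $\|\cdot\|_T$ from $x^0-o-\Pi x^0$. Now apply (7). □

**Lemma A.3.** *If the formula is false, every scalar control has $\|\mathcal E(x)\|_T\ge1/(20N^2P^2)$.*

*Proof.* We may assume $\|\mathcal E(x)\|_T\le1$. The envelope $v_\omega(t)=e^{-i\omega t}(\mathsf R_\omega x)_t$ obeys

$$v_\omega(t)=\lambda v_\omega(t-1)+(1-\lambda)e^{-i\omega t}x_t.$$

Let $V_\omega$ be its value at the start of the current atom of $\mathcal F_\ell$. That atom is an interval of length $\tau_\ell/\kappa$, so $|v_\omega-V_\omega|\le(\pi/\kappa)(|V_\omega|+1)$.

Put $u=\sum_\omega2\operatorname{Re}(V_\omega e_\omega)=\sum_ju_j$, with $u_j\in\mathcal V_j$. Since $\|u\|_T^2=2\sum_\omega\|V_\omega\|_T^2$, the distance from $u$ to $\sum_\omega2\operatorname{Re}\mathsf R_\omega x$ is a negligible multiple of $\|u\|_T+1$. That sum has norm $O(N)$, hence so does $u$. Thus $e=x-o-u$ differs negligibly from $\mathcal E(x)$.

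Define $w_j=\alpha^{-1}\mathbb E[u_j\mid\mathcal F_L,\chi_j=1]$. It is $\mathcal F_{\ell(j)}$-measurable, so this is a strategy.

Now condition on $\mathcal F_L$ and on $E_i=1$. The mean of $u_j$ is $\alpha w_j$ for $j\in I_i$, and zero otherwise. The mean of $s_io$ is at least $1-\alpha b_i-2N/P$, because every other constraint has a private flag. Since $s_ix\le1$,

$$\alpha\Big(s_i\sum_{j\in I_i}w_j-b_i\Big)\le\frac{2N}P+\mathbb E\big[\,|e|\ \big|\ \mathcal F_L,E_i=1\big].$$

The last term has expectation $P^4\,\mathbb E[|e|E_i]\le P^2\|e\|_T$. Take positive parts and expectations, and sum over $i$. Lemma A.1 gives

$$\alpha/2\le2N^2/P+NP^2\|e\|_T.$$

Hence $\|e\|_T\ge1/(16N^2P^2)$, and the claim follows. □

*Proof of Theorem 2.4(c).* Take $Q=R=1$ and the output $y=100N^2P^2\,\mathcal E(x)$. For large $C_1$, the two lemmas give $\sqrt{\mathrm{OPT}}\le1.1$ for true formulas and $\sqrt{\mathrm{OPT}}\ge5$ for false ones.

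Each coin and each flag is the indicator of an interval modulo some $T_k$. In the target $o$, replace each by its truncation to $H$ harmonics. By (F1), this changes $o$ by $O(NH^{-1/2}\log^4H)$ in $\|\cdot\|_T$. So it changes $\sqrt J$ by less than $0.1$.

The target and the impulse response are now sums of $P^{O(1)}$ sinusoids. By (F2), we have a $(1/\Lambda)$-slow system with one input and one output, whose dimension and size are $P^{O(1)}$. Approximating its rotations by rational rotations, and rounding the other entries to polynomially many bits, proves the claim for the unit circle.

For general $K$, apply Lemma 3.6. Its error is $P^{O(1)}b^{2(L+F+1)}\Lambda^{-\gamma}$, which is below $0.1$ for some $\Lambda=2^{\mathrm{poly}(N)}$. Each new eigenvalue is a point of $K$ in a given rational disc. Such an algebraic point can be computed in polynomial time, since the number of variables and the degrees are fixed (Basu et al., 2006). Write the system in its eigenbasis and round the remaining entries. The two cases then have $\mathrm{OPT}\le2$ and $\mathrm{OPT}\ge20$. □
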